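\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Sharp Convergence Criterion for the DG Time Multigrid V-Cycle
for Bounded Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the V-cycle of the time multigrid algorithm of Gander and
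Neum\"uller for $\partial_tu+Au=f$, where $-A$ generates a bounded semigroup
on a Banach space. The time steps are uniform, the DG degree $p$ is arbitrary
but fixed, and the block solves are exact. We prove that some fixed number of
smoothing steps gives convergence, uniformly in the step size and the number
of levels, if and only if the semigroup is bounded analytic. For every such
operator, the number of smoothing steps needed to reach a fixed small
tolerance in a fixed number of cycles has the exact order
$Q^{(2p+2)/(2p+1)}$, where $Q=\max\{1,\sup_{t>0}\norm{tAe^{-tA}}\}$. For every
other operator, with a fixed smoother and the worst step size, $N$ time steps
require at least a multiple of $N^{(2p+1)/(2p+2)}/\ln N$ cycles.
\end{abstract}

\noindent\textbf{Key words.} Time parallel methods, multigrid in time,
DG-discretizations, analytic semigroups

\noindent\textbf{AMS subject classifications.} 65M55, 65M60, 65Y05, 47D06

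\section{Introduction}

Large computers have more cores than a spatial decomposition can keep busy,
and methods that treat many time steps at once have therefore received much
attention, see the survey \cite{GWZ}. Multigrid methods of this kind go back
to Hackbusch \cite{Ha} and to Horton and Vandewalle \cite{HV}, and include
multigrid reduction in time \cite{Fa}. Gander and Neum\"uller \cite{GN1}
studied a particularly simple one, which combines discontinuous Galerkin (DG)
time stepping, a damped block Jacobi smoother and the natural transfer
operators. They gave a two-grid Fourier analysis for a scalar equation, which
is rigorous for time periodic problems, and observed very good scaling of the
multilevel method. The Fourier analysis was extended to the heat equation in
\cite{GN2,CGP}. Rigorous results exist for related algorithms: for coarsening
in space \cite{No}, for multigrid reduction with two levels \cite{So} and with
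several levels and simultaneously diagonalizable propagators \cite{He}, and
for a transform based solver for self-adjoint problems \cite{NS}. It is common
experience that multilevel methods in time work for parabolic equations and
deteriorate for hyperbolic ones, and mode analysis explains this for model
problems \cite{Ru,DS}. We know of no published level independent estimate for
the V-cycle of \cite{GN1}, and of no characterization of the equations for
which one can hold.

We give such a characterization in this paper. Let $X$ be a complex Banach
space, let $-A$ generate a $C_0$-semigroup on $X$ with $\norm{e^{-tA}}\le M$,
and consider
\begin{equation}\label{model}
  \partial_tu(t)+Au(t)=f(t)\quad\text{for }t\in(0,T),\qquad u(0)=0.
\end{equation}
A nonzero initial value would not change the error propagation operator. Heat,
wave, transport and Schr\"odinger equations all have this form. For the DG
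degree $p\ge0$ we set
\[
  Q:=\max\Bigl\{1,\sup_{t>0}\norm{tAe^{-tA}}\Bigr\}\in[1,\infty],
  \qquad \gamma:=\frac{2p+1}{2p+2}.
\]
The number $Q$ is finite exactly when the semigroup is bounded analytic
\cite[Theorem II.4.6]{EN}, which is the abstract meaning of parabolicity.
Consider $k$ V-cycles on $N$ uniform time steps, with exact block solves and
$\nu$ pre- and post-smoothing steps. We prove two estimates, whose constants
depend only on $p$, $M$ and the damping parameter.
\begin{itemize}
\item If $\nu>CQ^{1/\gamma}$, the V-cycle contracts a discrete H\"older norm
  by the factor $(CQ^{1/\gamma}/\nu)^{1/4}$, for all step sizes and any number
  of levels (Corollary \ref{cor:upper}).
\item If $N\ge2\nu$, and $k$ cycles with coarsening down to one time step
  reach a certain fixed accuracy for all step sizes, then
  $k\,\nu^\gamma\ln(N/\nu)\ge c\min\{Q,N^\gamma\}$ (Theorem \ref{thm:lower}).
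\end{itemize}
Both hold for each individual operator $A$, with no assumption of symmetry,
coercivity or diagonalizability. Analyticity is thus necessary and sufficient,
and $Q^{1/\gamma}$ is the exact order of the amount of smoothing required
(Theorem \ref{thm:main}). The constants are not explicit, and we do not show
that one smoothing step suffices for the heat equation.

For the first estimate we compare the smoothers with operators that commute
with the exact evolution. Summing the contributions of the levels follows the
idea of Brenner's additive V-cycle theory for elliptic problems \cite{Br}. For
the second we show that the V-cycle is holomorphic in the step size, with
controlled growth. An accurate V-cycle passes this property on to the
semigroup.

Section \ref{sec:disc} describes the discretization and its stability, and
Section \ref{sec:mg} the multigrid method. We prove convergence in Section
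\ref{sec:conv} and the converse in Section \ref{sec:lower}. Section
\ref{sec:ex} contains examples, among them upwind advection with level
dependent smoothing. We conclude in Section \ref{sec:concl}.

\section{Discretization}\label{sec:disc}

We fix $p\ge0$ and a damping parameter $\omega\in(0,1)$, and write $q:=p+1$,
so that $\gamma=1-\frac1{2q}$. The letters $C$ and $c$ denote positive
constants that depend only on $p$, $\omega$ and $M$.

Let $Y$ be the space of bounded, piecewise continuous functions
$v:(0,T]\to X$, extended by zero for $t\le0$, with the norm
$\norm v:=\sup_t\norm{v(t)}$. Operators on $X$ act on $Y$ pointwise. For
$\tau=T/N$ and $t_n=n\tau$, let $V_\tau\subset Y$ consist of the functions
that are polynomials of degree at most $p$ on each $(t_{n-1},t_n]$. The DG
solution $u\in V_\tau$ satisfies
\begin{equation}\label{dg}
  -\int_{t_{n-1}}^{t_n}uw'\,dt+u(t_n)w(t_n)+\int_{t_{n-1}}^{t_n}Au\,w\,dt
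  =\int_{t_{n-1}}^{t_n}fw\,dt+u(t_{n-1})w(t_{n-1})
\end{equation}
for $n=1,\dots,N$ and all scalar polynomials $w\in\IP^p$.

We use the Hille--Phillips calculus. If $F$ is the Laplace transform of a
finite measure on $[0,\infty)$, then $\norm{F(\tau A)}$ is at most $M$ times
the total variation of the measure, and all such operators commute. The
functions $e^{-sz}$, $s\ge0$, and the rational functions bounded on
$\Re z\ge0$ are transforms of measures with exponentially decaying tails. If
$F$ has this property and $F(0)=0$, then so has $F(z)/z$, by integration by
parts. Hence a zero of order $j$ at the origin gives
\begin{equation}\label{factor}
  F(\tau A)=\Lambda_\tau^j\,\tilde F(\tau A),\qquad
  \Lambda_\tau:=\tau A(I+\tau A)^{-1},
\end{equation}
where $\norm{\tilde F(\tau A)}$ is bounded in terms of $M$, $j$ and the tail
bound.

\subsection{Linear system}

On the reference interval, with $z$ in place of $\tau A$, the left hand side
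of \eqref{dg} is
\[
  b_z(u,w):=-\int_0^1uw'+u(1)w(1)+z\int_0^1uw=u(0)w(0)+\int_0^1(u'+zu)w.
\]
Let $\Re z\ge0$ and $b_z(u,\cdot)=0$. The real part of $b_z(u,\bar u)$ shows
that $u(0)=0$. Then $u'+zu=0$, and so $u=0$. The inverse of the matrix of
$b_z$ is therefore a rational function without poles in $\Re z\ge0$, and it is
$O(1/z)$ at infinity. Define $\phi(\cdot,z)\in\IP^p$ by $b_z(\phi,w)=w(0)$ for
all $w\in\IP^p$, and put $r(z):=\phi(1,z)$ and $r_\tau:=r(\tau A)$.

Let $D_\tau u\in V_\tau$ represent the left hand side of \eqref{dg} in the
$L^2$ pairing. For any $f\in Y$, let $D_\tau^{-1}f\in V_\tau$ be the solution
of \eqref{dg} with the last term omitted. Then
\begin{equation}\label{Dbound}
  \norm{D_\tau^{-1}f}\le C\tau\norm f,\qquad \norm{AD_\tau^{-1}f}\le C\norm f.
\end{equation}
With the operator
\[
  (G_\tau v)(t_{n-1}+s\tau):=\phi(s,\tau A)v(t_{n-1}),\qquad 0<s\le1,\quad v\in Y,
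\]
the scheme becomes the block triangular system
\begin{equation}\label{system}
  (I-G_\tau)u=D_\tau^{-1}f.
\end{equation}
We have $G_\tau^N=0$, and we write $u=K_\tau f$ for the solution. If
$(\hat G_\tau v)(t):=r_\tau v(t-\tau)$, then $G_\tau^2=\hat G_\tau G_\tau$, and
hence
\begin{equation}\label{Gpow}
  G_\tau^n=\hat G_\tau^{\,n-i}G_\tau^i\qquad\text{for }1\le i\le n.
\end{equation}

\subsection{General properties}

\begin{lemma}\label{lem:basic}
For $z\to0$ we have $\phi(s,z)=e^{-sz}+O(z^q)$ and $r(z)=e^{-z}+O(z^{2q})$.
For real $y$,
\begin{equation}\label{diss}
  c\min\{y^{2q},1\}\le1-|r(iy)|\le C\min\{y^{2q},1\}.
\end{equation}
Moreover, for $g\in Y$,
\begin{equation}\label{endvalue}
  (D_\tau^{-1}g)(t_n)=\tau\int_0^1\phi(1-s,\tau A)\,g(t_{n-1}+s\tau)\,ds,
\end{equation}
and if $g$ is orthogonal to $\IP^{p-1}$ on every time step, then
\begin{equation}\label{orth}
  \norm{G_\tau^nAD_\tau^{-1}g}\le C\norm{\Lambda_\tau^qr_\tau^{n-1}}\,\norm g
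  \qquad\text{for }n\ge1.
\end{equation}
\end{lemma}
\begin{proof}
The Taylor polynomial $u$ of degree $p$ of $s\mapsto e^{-sz}$ satisfies
$b_z(u,w)=w(0)+O(z^q)$, which gives the claim for $\phi$. The function
$r=r_1/r_2$ is the $(p,p+1)$ Pad\'e approximation of $e^{-z}$, see
\cite[Section 2]{GN1}, so its error is $O(z^{2q})$. The polynomial
$|r_2(iy)|^2-|r_1(iy)|^2$ has degree $2q$ and a positive leading coefficient,
and it is $O(y^{2q})$ at zero. It is therefore a positive multiple of
$y^{2q}$, and \eqref{diss} follows.

With $\check u(s):=u(1-s)$, the two expressions for $b_z$ give
$b_z(u,\check\phi)=b_z(\phi,\check u)=u(1)$. This proves \eqref{endvalue}. If
$g$ is orthogonal to $\IP^{p-1}$, only the $p$-th Legendre coefficient
$\phi_p(z)$ of $\phi(\cdot,z)$ contributes to \eqref{endvalue}. The rational
function $z\phi_p(z)$ is bounded on $\Re z\ge0$, and it is $O(z^q)$ by the
first claim. Since $G_\tau$ uses only nodal values, \eqref{factor} and
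\eqref{Gpow} give \eqref{orth}.
\end{proof}

The next estimates do not require analyticity. We prove them with the Fourier
multiplier technique of Brenner and Thom\'ee \cite{BT}.

\begin{lemma}\label{lem:stab}
For all $n,j\ge1$ and all $\tau,\tau_1,\dots,\tau_n>0$,
\begin{align}
  \norm{r_{\tau_1}\cdots r_{\tau_n}}&\le C,\label{stab}\\
  \norm{\Lambda_\tau^jr_\tau^n}&\le C^j\bigl(j/(n+j)\bigr)^{j/(2q)},\label{decay}\\
  \norm{\Lambda_\tau^qr_\tau^n}&\le C\norm{\Lambda_\tau^qe^{-cn\tau A}}+C/n.\label{transfer}
\end{align}
The estimate \eqref{decay} also holds for $n=0$.
\end{lemma}
\begin{proof}
By the Carlson--Beurling inequality, a function $F\in H^1(\mathbb R)$ is the
Fourier transform of a function with $L^1$ norm at most
$C(\norm F_{L^2}\norm{F'}_{L^2})^{1/2}$. Multiplying $F$ by $e^{ity}$ does not
change this $L^1$ norm. Put $\chi(y):=e^{iy}r(iy)$. Lemma \ref{lem:basic} and
$r(z)=O(1/z)$ give
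\[
  |\chi(y)|^{-2}\ge1+c\min\{y^{2q},y^2\},\qquad
  |y\chi'(y)|\le C(1-|\chi(y)|).
\]
For \eqref{stab} we may scale so that $\sum_l\tau_l^{2q}=1$. Let
$F(y):=\prod_l\chi(\tau_ly)$ and $a_l:=|\chi(\tau_ly)|$. Since
$\tau_l^2\ge\tau_l^{2q}$, we get $|F(y)|^{-2}\ge1+c\min\{y^{2q},y^2\}$. Further,
\[
  |yF'(y)|\le C\sum_l(1-a_l)\prod_{m<l}a_m=C\Bigl(1-\prod_la_l\Bigr)
  \le C\min\{y^{2q},1\}.
\]
Thus $F$ and $F'$ are bounded in $L^2$, which proves \eqref{stab}.

Next let $F(y):=iy(1+iy)^{-1}\chi(y)^n$. For $|y|\le1$ we have
$|F|\le|y|e^{-cny^{2q}}$ and $|F'|\le Ce^{-cny^{2q}}$. For $|y|\ge1$ both are
at most $Ce^{-cn}/|y|$. Hence $\norm F_{L^2}\le Cn^{-3/(4q)}$ and
$\norm{F'}_{L^2}\le Cn^{-1/(4q)}$. This is \eqref{decay} for $j=1$, the case
$n=0$ being clear. For general $j$ we split $r_\tau^n$ into $j$ factors with
exponents at least $\lfloor n/j\rfloor$, and use
$\lfloor n/j\rfloor+1\ge(n+j)/(2j)$.

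Finally, write $r(z)^n=\int_0^\infty e^{-sz}k_n(s)\,ds$. We have just seen
that $\norm{k_n}_{L^1}\le C$. By the maximum principle
$e^{-b}:=\sup_{\Re z=1}|r(z)|<1$, so Plancherel's theorem gives
$\norm{e^{-s}k_n}_{L^2}\le Ce^{-bn}$. Hence
$\int_0^{bn/2}|k_n|\le Ce^{-bn/2}$. Splitting the integral for
$\Lambda_\tau^qr_\tau^n$ at $s=bn/2$ proves \eqref{transfer}.
\end{proof}

By \eqref{factor}, the difference $r_\tau-e^{-\tau A}$ contains the factor
$\Lambda_\tau^{2q}$. Telescoping and \eqref{stab} therefore give
\begin{equation}\label{tele}
  \norm{(r_\tau^n-e^{-n\tau A})x}\le C\min\{\norm x,\,n\norm{\Lambda_\tau^{2q}x}\}.
\end{equation}

\section{Multigrid method}\label{sec:mg}

The damped block Jacobi smoother for \eqref{system} is
$u\mapsto u+\omega(D_\tau^{-1}f-(I-G_\tau)u)$. Its error propagation operator
is $S_\tau:=(1-\omega)I+\omega G_\tau$, and
\[
  S_\tau^\nu=\sum_n\pi_nG_\tau^n,\qquad
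  \pi_n:=\binom\nu n\omega^n(1-\omega)^{\nu-n},
\]
with $\pi_n=0$ outside $0\le n\le\nu$. The weights are unimodal with maximum
at most $C(\nu+1)^{-1/2}$, and $\sum_n\pi_n/(n+1)\le1/(\omega(\nu+1))$.
Consequently
\begin{equation}\label{binom}
  \sum_n|\pi_n-\pi_{n-1}|+\sum_{n\ge0}\pi_n(n+1)^{-1/2}\le C(\nu+1)^{-1/2}.
\end{equation}
The use of the first sum for smoothing estimates is due to Reusken \cite{Re}.

As in \cite{GN1}, the prolongation is the embedding $V_{2\tau}\subset V_\tau$,
the restriction is its transpose, and the coarse problem is \eqref{dg} with
step $2\tau$. On residuals of \eqref{system} the restriction acts as
$\cR_\tau:=D_{2\tau}^{-1}D_\tau$, which extends to an operator of norm at most
$C$ by \eqref{Dbound}. For an error $y\in V_\tau$, the exact coarse grid
correction is
\[
  \Pi_\tau y:=(I-G_{2\tau})^{-1}\cR_\tau(I-G_\tau)y.
\]
Let $P_\tau y\in V_{2\tau}$ be the usual projection of DG theory
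\cite[Chapter 12]{Th}: it agrees with $y$ at the coarse nodes, and
$y-P_\tau y$ is orthogonal to $\IP^{p-1}$ on each coarse step. Clearly
$\norm{P_\tau}\le C$.

\begin{lemma}\label{lem:galerkin}
For $y\in V_\tau$ we have
\[
  \cR_\tau(I-G_\tau)y=(I-G_{2\tau})P_\tau y+AD_{2\tau}^{-1}(y-P_\tau y).
\]
\end{lemma}
\begin{proof}
By density we may assume that $y$ takes values in the domain of $A$. Test
$D_\tau(I-G_\tau)y$ with a polynomial $w$ on a coarse step $(a,b]$. The terms
at the midpoint cancel, which leaves
\[
  -\int_a^byw'+y(b)w(b)-y(a)w(a)+\int_a^bAy\,w.
\]
The first three terms do not change when $y$ is replaced by $P_\tau y$.
\end{proof}

We use levels $l=0,\dots,J$ with steps $\tau_l=2^{J-l}\tau$, and write the
index $l$ instead of $\tau_l$. Level $0$ is solved exactly. With $\nu_l\ge1$
pre- and post-smoothing steps on level $l$, the error propagation operator of
the V-cycle satisfies
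\begin{equation}\label{vcycle}
  E_0=0,\qquad E_l=S_l^{\nu_l}(I-\Pi_l+E_{l-1}\Pi_l)S_l^{\nu_l}.
\end{equation}
By \eqref{Dbound}, \eqref{Gpow} and \eqref{stab} we have
$\norm{K_\tau f}\le CT\norm f$. This motivates the following normalization.

\begin{definition}[Worst case error]
Let $N=2^J$, so that level $0$ has one time step, and let $\nu_l=\nu$ for all
$l$. The worst case error after $k\ge1$ cycles with zero initial guess is
\[
  \rho_k(\nu,N):=\sup_{\tau>0}\ \sup_{0\ne f\in Y}
  \frac{\norm{E_J^kK_\tau f}}{T\norm f},\qquad T=N\tau.
\]
\end{definition}

The supremum includes arbitrarily short and arbitrarily long time intervals.
For another initial guess, $f$ is replaced by the initial residual.

\section{Convergence analysis}\label{sec:conv}

We call an error smooth if it nearly solves the homogeneous equation. The
increments that express this are familiar from rough evolution equations
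\cite{GT}.

\begin{definition}[Discrete H\"older norm]
For $v\in Y$ let $(\cT_\sigma v)(t):=e^{-\sigma A}v(t-\sigma)$, and set
\[
  \osc(t,v):=\sup_{0\le\sigma\le t}\norm{v-\cT_\sigma v},\qquad
  \hn v_\tau:=\sup_{t\ge\tau}\,t^{-1/4}\osc(t,v).
\]
\end{definition}

The operators $\cT_\sigma$ form a bounded semigroup with $\cT_T=0$. Hence
$\osc(t,v)\le C\norm v$, $\osc(2t,v)\le C\osc(t,v)$ and
$\norm v\le T^{1/4}\hn v_\tau$. In the proofs for a single level we omit the
index $\tau$.

\subsection{Smoothing analysis}

For $v\in V_\tau$ put
$\Delta_\tau(v):=\norm{v-G_\tau v}+\norm{\Lambda_\tau^qv}$.

\begin{lemma}\label{lem:local}
For $v\in V_\tau$ and $n\ge0$,
\begin{gather}
  \norm{v-P_\tau v}\le C\Delta_\tau(v),\label{Pbound}\\
  c\,\Delta_\tau(v)\le\osc(\tau,v)\le C\Delta_\tau(v),\label{equiv}\\
  \norm{G_\tau^nv-\hat G_\tau^nv}\le C\Delta_\tau(v).\label{GG}
\end{gather}
\end{lemma}
\begin{proof}
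On the two halves of a coarse step that starts at $a$, the function $v$ equals
$\phi(s,\tau A)v(a)$ and $\phi(s,\tau A)r_\tau v(a)$ up to $C\norm{v-Gv}$. The
rational functions $\phi(s,z)-\phi(\frac s2,2z)$ and
$\phi(s,z)r(z)-\phi(\frac{1+s}2,2z)$ are $O(z^q)$. Thus \eqref{factor} gives
$\norm{v-G_{2\tau}v}\le C\Delta(v)$. Since $G_{2\tau}v\in V_{2\tau}$, this
proves \eqref{Pbound}.

In the same way, for $0<s\le1$,
\[
  \norm{(Gv)(t_{n-1}+s\tau)-e^{-s\tau A}v(t_{n-1})}\le C\norm{\Lambda^qv}.
\]
On two consecutive steps, $v$ therefore differs by at most $C\Delta(v)$ from
the exact homogeneous solution with the same value at the left node. This
gives the upper bound in \eqref{equiv}. It also gives
$\norm{v-Gv}\le\osc(\tau,v)+C\norm{\Lambda^qv}$, so for the lower bound it
remains to estimate $\Lambda^qv$.

Let $(Z_\sigma v)(t):=v(t-\sigma)$ and
$\sigma_1,\dots,\sigma_q\in[0,\tau/(2q)]$. We multiply the commuting identities
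\[
  Z_{\sigma_i}(I-e^{-\sigma_iA})=(I-\cT_{\sigma_i})-(I-Z_{\sigma_i}),
  \qquad i=1,\dots,q,
\]
and apply the result to $v$. As $v$ has degree less than $q$, the term
$\prod_i(I-Z_{\sigma_i})v$ vanishes on the right half of each step. Every
other term contains a factor $I-\cT_{\sigma_i}$. Hence the piecewise
polynomial $\prod_i(I-e^{-\sigma_iA})v$ is bounded by $C\osc(\tau,v)$ on an
interval of length $\tau/2$ in each step, and thus on the whole step. Now
\[
  \Lambda=\int_0^\infty e^{-s}(I-e^{-s\tau A})\,ds,\qquad
  I-e^{-s\tau A}=\sum_{i<m}e^{-i\sigma A}(I-e^{-\sigma A}),
\]
where $m=\lceil2qs\rceil$ and $\sigma=s\tau/m$. Using this for each of the $q$
factors yields $\norm{\Lambda^qv}\le C\osc(\tau,v)$.

Finally, for $n\ge1$ we have $G^n-\hat G^n=\hat G^{n-1}(G-\hat G)$, and
\[
  \norm{(G-\hat G)v}\le\norm{Gv-v}+\norm{v-\cT_\tau v}
  +\norm{(e^{-\tau A}-r_\tau)v}\le C\Delta(v).\qedhere
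\]
\end{proof}

The only property of $A$ beyond boundedness of the semigroup that we shall
use is the following.

\begin{definition}[Admissible number]
A number $\mu\ge1$ is admissible for the step size $\tau$ if
\begin{equation}\label{adm}
  \norm{\Lambda_\tau^qe^{-tA}}\le\sqrt\mu\,\frac\tau t
  \qquad\text{for all }t\ge\mu\tau.
\end{equation}
\end{definition}

\begin{lemma}[Smoothing property]\label{lem:smooth}
If $\mu$ is admissible for $\tau$ and $\nu\ge\mu$, then
\[
  \Delta_\tau(S_\tau^\nu v)\le C\nu^{-1/4}\tau^{1/4}\hn v_\tau
  \qquad\text{for all }v\in V_\tau.
\]
\end{lemma}
\begin{proof}
Let $\hn v_\tau=1$ and $H:=2\nu\tau$. We write $v=v_0+v_1$ with
\[
  v_0:=v-\cT_Hv,\qquad v_1:=\cT_Hv=\sum_{i\ge0}\cT_{2^iH}(v-\cT_{2^iH}v),
\]
where the sum is finite. Then $\norm{v_0}\le H^{1/4}$. Apply \eqref{adm} to
each term of $v_1$, either once with $t=2^iH$ or twice with $t=2^{i-1}H$. The
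resulting series are geometric, and we obtain
\[
  \norm{\Lambda^qv_1}\le C\nu^{-1/2}H^{1/4},\qquad
  \norm{\Lambda^{2q}v_1}\le C\nu^{-1}H^{1/4}.
\]
For $n\le\nu+1$, \eqref{tele} now gives
$\norm{(r_\tau^n-e^{-n\tau A})v}\le CH^{1/4}$. By Lemma \ref{lem:local},
\[
  \norm{G^nv-v}\le\norm{G^nv-\hat G^nv}+\norm{\hat G^nv-\cT_{n\tau}v}
  +\norm{\cT_{n\tau}v-v}\le CH^{1/4}.
\]
Since $(I-G)S^\nu v=\sum_n(\pi_n-\pi_{n-1})(G^nv-v)$, \eqref{binom} bounds
this function by $C\nu^{-1/2}H^{1/4}$. By \eqref{Gpow}, Lemma \ref{lem:stab}
and \eqref{binom} we also have $\norm{S^\nu}\le C$ and
$\norm{\Lambda^qS^\nu}\le C\nu^{-1/2}$ on $Y$. Therefore
\[
  \norm{\Lambda^qS^\nu v}\le C\nu^{-1/2}\norm{v_0}+C\norm{\Lambda^qv_1}
  \le C\nu^{-1/2}H^{1/4}.\qedhere
\]
\end{proof}

\subsection{Two-grid analysis}

We first estimate the solution of \eqref{system} for a general right hand side.

\begin{lemma}\label{lem:solve}
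Let $d\in V_\tau$ and $v=(I-G_\tau)^{-1}d$. For every integer $m\ge1$,
\[
  \osc(m\tau,v)\le C\sum_{j=0}^{N-1}
  \Bigl(\min\Bigl\{1,\frac m{j+1}\Bigr\}+\frac1{\sqrt{j+1}}\Bigr)\norm{G_\tau^jd}.
\]
In particular, $\hn{K_\tau f}_\tau\le CT^{3/4}\norm f$.
\end{lemma}
\begin{proof}
We write $\sigma\le m\tau$ as a multiple of $\tau$ plus a remainder, and obtain
from Lemma \ref{lem:local}
\[
  \osc(m\tau,v)\le C\norm d+C\norm{\Lambda^qv}
  +\max_{n\le m}\bigl(\norm{v-G^nv}+\norm{(r_\tau^n-e^{-n\tau A})v}\bigr).
\]
Here $v=\sum_jG^jd$ and $v-G^nv=\sum_{j<n}G^jd$. With $i=\lceil j/2\rceil$,
the relations \eqref{Gpow}, \eqref{decay} and \eqref{tele} give, for $n\le m$,
\[
  \norm{\Lambda^qG^jd}\le\frac C{\sqrt{i+1}}\norm{G^id},\qquad
  \norm{(r_\tau^n-e^{-n\tau A})G^jd}\le C\min\Bigl\{1,\frac m{i+1}\Bigr\}\norm{G^id}.
\]
Summation over $j$ proves the first claim. For $d=D^{-1}f$ we have
$\norm{G^jd}\le C\tau\norm f$, and the weights sum to at most
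$Cm^{1/4}N^{3/4}$.
\end{proof}

The next lemma shows that, in the H\"older norm, the error left by a coarse
grid correction is concentrated at the two time scales $\tau$ and $\mu\tau$.
This allows us to sum over the levels.

\begin{lemma}\label{lem:coarse}
Let $\mu$ be admissible for $\tau$, let $\nu\ge\mu$ and $h:=\mu\tau$. For
$v\in V_\tau$ and $t\ge\tau$,
\[
  \osc\bigl(t,(I-\Pi_\tau)S_\tau^\nu v\bigr)\le C\Bigl(\frac\mu\nu\Bigr)^{1/4}
  \Bigl(\tau^{1/4}+t^{1/4}\min\Bigl\{\frac th,\frac ht\Bigr\}^{1/8}\Bigr)\hn v_\tau.
\]
\end{lemma}
\begin{proof}
Put $y:=S^\nu v$, $g:=y-Py$ and $d:=AD_{2\tau}^{-1}g$. By Lemma
\ref{lem:galerkin},
\[
  y-\Pi y=g-(I-G_{2\tau})^{-1}d.
\]
The operator $\Lambda_{2\tau}$ is $\Lambda_\tau$ times a factor of norm at most
$C$. We use \eqref{orth} on the coarse grid, together with \eqref{decay} for
$j\le C\mu$, and with \eqref{transfer} and \eqref{adm} for larger $j$. With
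\eqref{Dbound} for $j=0$, this gives
\[
  \norm{G_{2\tau}^jd}\le C\min\Bigl\{\frac1{\sqrt{j+1}},\frac{\sqrt\mu}{j+1}\Bigr\}\norm g.
\]
We insert this in Lemma \ref{lem:solve} with
$m=\lceil t/(2\tau)\rceil\le t/\tau$. The weight $(j+1)^{-1/2}$ contributes at
most $C\ln(2\mu)\norm g$. The other weight contributes at most
$C\sqrt m\norm g$ if $m\le\mu$, and at most $C\sqrt\mu(1+\ln(m/\mu))\norm g$
if $m\ge\mu$. Thus
\[
  \osc(t,y-\Pi y)\le C\bigl(\mu^{1/4}+\sqrt\mu\,\ln(1+\sqrt{t/h})\bigr)\norm g.
\]
By \eqref{Pbound} and Lemma \ref{lem:smooth},
$\norm g\le C\nu^{-1/4}\tau^{1/4}\hn v_\tau$. It remains to note that
$\ln(1+\sqrt x)\le Cx^{1/4}\min\{x,1/x\}^{1/8}$ for $x>0$.
\end{proof}

\subsection{V-cycle analysis}

\begin{theorem}\label{thm:upper}
There is $\eta_0\in(0,1]$, depending only on $p$, $\omega$ and $M$, with the
following property. Let $\mu_1\ge\dots\ge\mu_J$, where $\mu_l$ is admissible
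for $\tau_l$, and let $\nu_l\ge\mu_l/\eta$ with $0<\eta\le\eta_0$. Then, for
any number of time steps on level $0$,
\[
  \hn{E_Je}_\tau\le C\eta^{1/4}\hn e_\tau\qquad\text{for all }e\in V_\tau.
\]
\end{theorem}
\begin{proof}
Let $\varepsilon:=\eta^{1/4}$, so that $\nu_l^{-1/4}\le\varepsilon$. Starting
from $e_J:=e$ and $w_0:=0$, define
\[
  y_l:=S_l^{\nu_l}e_l,\qquad e_{l-1}:=\Pi_ly_l,\qquad c_l:=y_l-e_{l-1},\qquad
  w_l:=S_l^{\nu_l}(c_l+w_{l-1}).
\]
By \eqref{vcycle}, $w_l=E_le_l$. Put $a:=\max_l\hn{e_l}_{\tau_l}$ and
$b:=\max_l\hn{w_l}_{\tau_l}$. Both $\tau_l$ and $\mu_l\tau_l$ decrease at least
by the factor two from level $l$ to level $l+1$. Lemma \ref{lem:coarse}
therefore gives
\begin{equation}\label{csum}
  \sum_{l\ge1:\ \tau_l\le t}\osc(t,c_l)\le C\varepsilon a\,t^{1/4}
  \qquad\text{for all }t>0.
\end{equation}
We compare the smoother with
$\Sigma_l:=((1-\omega)I+\omega\hat G_l)^{\nu_l}$. By Lemma \ref{lem:local},
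\begin{equation}\label{compare}
  \norm{S_l^{\nu_l}v-\Sigma_lv}\le C\osc(\tau_l,v)\qquad\text{for }v\in V_l.
\end{equation}
Any product $\Sigma$ of operators $\Sigma_l$ is a convex combination of time
shifts multiplied by products of the form \eqref{stab}. It has norm at most
$C$, however many factors it has, and it commutes with $\cT_\sigma$. Hence
\begin{equation}\label{product}
  \osc(t,\Sigma v)\le C\osc(t,v).
\end{equation}

\emph{From fine to coarse.} We have $e_{l-1}=\Sigma_le_l-c_l+d_l$ with
$\norm{d_l}\le C\osc(\tau_l,e_l)$. For $l=J$ this is at most
$C\tau^{1/4}\hn e_\tau$. For $l<J$ we have $e_l=y_{l+1}-c_{l+1}$, so Lemma
\ref{lem:smooth}, \eqref{equiv} and \eqref{csum} give
$\norm{d_l}\le C\varepsilon a\tau_l^{1/4}$. We unroll the recursion and use
\eqref{product} and \eqref{csum}. For $t\ge\tau_l$ the result is
\[
  \osc(t,e_l)\le C\osc(t,e)+C\sum_{j>l}\bigl(\osc(t,c_j)+\norm{d_j}\bigr)
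  \le Ct^{1/4}\bigl(\hn e_\tau+\varepsilon a\bigr).
\]
For small $\eta_0$ it follows that $a\le C\hn e_\tau$.

\emph{From coarse to fine.} Since $\hn{c_l+w_{l-1}}_{\tau_l}\le C(a+b)$, Lemma
\ref{lem:smooth} and \eqref{equiv} give
\begin{equation}\label{wsmall}
  \osc(\tau_l,w_l)\le C\varepsilon(a+b)\tau_l^{1/4}\qquad\text{for all }l.
\end{equation}
By \eqref{csum} and \eqref{wsmall}, the same bound holds for
$\osc(\tau_l,c_l+w_{l-1})$. Thus \eqref{compare} yields
\[
  w_l=\Sigma_l(w_{l-1}+c_l)+d_l',\qquad
  \norm{d_l'}\le C\varepsilon(a+b)\tau_l^{1/4}.
\]
Given $t\ge\tau_l$, let $i\le l$ be the smallest index with $\tau_i\le t$.
Either $i=0$ and $w_i=0$, or $t<2\tau_i$ and
$\osc(t,w_i)\le C\osc(\tau_i,w_i)$. Unrolling the recursion only as far as
level $i$, we find
\[
  \osc(t,w_l)\le C\osc(t,w_i)+C\sum_{i<j\le l}\bigl(\osc(t,c_j)+\norm{d_j'}\bigr)
  \le C\varepsilon(a+b)t^{1/4}.
\]
Hence $b\le C\varepsilon(a+b)$. For small $\eta_0$ we conclude that
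$b\le C\varepsilon a\le C\varepsilon\hn e_\tau$.
\end{proof}

\begin{corollary}\label{cor:upper}
There is $C_1$, depending only on $p$, $\omega$ and $M$, such that if
$Q<\infty$ and $\nu_l=\nu>C_1Q^{1/\gamma}$ for all $l$, then for all $\tau$,
$J$ and $k$,
\[
  \hn{E_Je}_\tau\le\Bigl(\frac{C_1Q^{1/\gamma}}\nu\Bigr)^{1/4}\hn e_\tau,\qquad
  \rho_k(\nu,2^J)\le C\Bigl(\frac{C_1Q^{1/\gamma}}\nu\Bigr)^{k/4}.
\]
\end{corollary}
\begin{proof}
Let $\mu:=(MqQ)^{1/\gamma}$, so that $(MqQ)^q=\mu^{q-1/2}$. For $t\ge\mu\tau$,
\[
  \norm{\Lambda_\tau^qe^{-tA}}\le M\norm{\tau Ae^{-tA/q}}^q
  \le\mu^{q-1/2}(\tau/t)^q\le\sqrt\mu\,\tau/t.
\]
Thus $\mu$ is admissible for every step size, and Theorem \ref{thm:upper}
applies with $\eta=\mu/\nu$. The second estimate follows from the first, Lemma
\ref{lem:solve} and $\norm v\le T^{1/4}\hn v_\tau$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Beurling \cite{Be} and Kato \cite{Ka} showed that analyticity follows from the
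smallness of a single function of the generator at all scales. We need a
quantitative criterion of this type. Let $\psi(z):=z(1+z)^{-2}$ and
\[
  m(t):=\sup_{\sigma>0}\norm{\psi(\sigma A)e^{-t\sigma A}}.
\]

\begin{lemma}\label{lem:kato}
There is $\varepsilon_0>0$, depending only on $M$, such that
$m(\vartheta)\le\varepsilon_0$ for some $\vartheta\ge1$ implies
$Q\le C\vartheta$.
\end{lemma}
\begin{proof}
We have $m(t)\le C$ for all $t$, and $m(t)\le\varepsilon:=M\varepsilon_0$ for
$t\ge\vartheta$. The function $\psi(z)\psi(sz)=sz^2(1+z)^{-2}(1+sz)^{-2}$ is
the transform of a measure of variation at most $4\min\{s,1/s\}$. The identity
\[
  \psi(z)=30\int_0^\infty\psi(z)\psi(sz)^3\,\frac{ds}s
\]
therefore holds with $\sigma A$ in place of $z$. Multiplying it by
$e^{-2t\sigma A}$ gives
\[
  m(2t)\le C\int_0^\infty\min\{s,1/s\}\,m(t/s)^2\,\frac{ds}s.
\]
For $\kappa>0$ let $\bar m:=\sup_{t>0}m(t)/(t^{-1}+\kappa)$, which is finite.
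The range $s>t/\vartheta$ contributes at most $C\vartheta/t$ to the integral.
In the remaining range,
\[
  m(t/s)^2\le2\min\{\varepsilon,\bar ms/t\}^2+2\varepsilon\bar m\kappa,
\]
and $\int_0^\infty s^{-2}\min\{\varepsilon,\bar ms/t\}^2\,ds=2\varepsilon\bar m/t$.
Hence $m(2t)\le C(\vartheta+\varepsilon\bar m)(t^{-1}+\kappa)$, and
$\bar m\le C\vartheta$ if $\varepsilon_0$ is small. Letting $\kappa\to0$ gives
$m(t)\le C\vartheta/t$, that is,
\[
  \norm{tAe^{-tA}(I+\sigma A)^{-2}}\le C\vartheta\qquad\text{for all }t,\sigma>0.
\]
We let $\sigma\to0$ on the domain of $A$, and use that $A$ is closed and
densely defined.
\end{proof}

We now replace $A$ by $A_\zeta:=(1+\zeta)A$. For real $\zeta>-1$ this only
rescales time, and we denote the DG solution operator by $K_\tau^\zeta$. The
next lemma does not refer to a particular algorithm.

\begin{lemma}\label{lem:cont}
There is $\delta_0\in(0,1)$, depending only on $p$ and $M$, with the following
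property. Fix $N\ge1$, $0<\alpha\le\frac12$ and $\ell\ge1$. Suppose that for
every $\tau>0$ and every $f\in Y$, with $T=N\tau$, there is a holomorphic
function $F:\{|\zeta|<\alpha\}\to X$ such that
\[
  \norm{F(\zeta)}\le e^\ell\,T\norm f\ \text{ for all }\zeta,\qquad
  \norm{F(\zeta)-(K_\tau^\zeta f)(T)}\le\delta_0T\norm f\ \text{ for real }\zeta.
\]
Then $\ell/\alpha\ge c\min\{Q,N^\gamma\}$.
\end{lemma}
\begin{proof}
Let $R:=\ell/\alpha$. On the real diameter, $\norm F\le CT\norm f$. In either
half disc, the harmonic measure of the semicircle at $\zeta$ is at most
$2|\zeta|/\alpha$. The two constants theorem gives
$\norm{F(\zeta)}\le Ce^{2R|\zeta|}T\norm f$. By the Schwarz lemma on the disc
$|\zeta|<1/R$, we obtain
\begin{equation}\label{insens}
  \norm{(K_\tau^\zeta f-K_\tau f)(T)}\le(2\delta_0+CR\zeta)\,T\norm f
  \qquad\text{for }0<\zeta<1/R.
\end{equation}

To pass to the continuous problem, put $w:=\tau N^{1/(2q)}=TN^{-\gamma}$. By
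\eqref{endvalue},
\[
  (K_\tau f)(T)=\int_0^TU(T-t)f(t)\,dt,\qquad
  U(n\tau+s\tau):=r_\tau^n\phi(s,\tau A),\quad 0<s\le1.
\]
For $x$ in the domain of $A$, let $x':=(I+wA)^{-2q}x$. Then
$\norm{x-x'}\le Cw\norm{Ax}$ and
$N\norm{\Lambda_\tau^{2q}x'}\le CN\tau^{2q}w^{1-2q}\norm{Ax}=Cw\norm{Ax}$.
Also $\norm{(\phi(s,\tau A)-e^{-s\tau A})x}\le C\tau\norm{Ax}$. With
\eqref{tele} this gives the classical estimate \cite{BT}
\begin{equation}\label{classical}
  \norm{(U(t)-e^{-tA})x}\le Cw\norm{Ax}\qquad\text{for }0<t\le T.
\end{equation}
It holds equally for $A_\zeta$ with $0\le\zeta\le\frac12$.

Given $\vartheta,\sigma>0$ and a unit vector $x$, we choose $T=\vartheta\sigma$
and $f(t):=e^{-tA}\psi(\sigma A)x$. Then $\norm f\le C$ and
$\norm{Af}\le C/\sigma$. At time $T$, the exact solutions for $A$ and for
$A_\zeta$ are
\[
  Te^{-TA}\psi(\sigma A)x\qquad\text{and}\qquad
  \frac\sigma\zeta\,e^{-TA}(I-e^{-\zeta TA})(I+\sigma A)^{-2}x.
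\]
We compare them by \eqref{insens} and \eqref{classical}, divide by $T$, and
take the supremum over $x$ and $\sigma$. This yields
\[
  m(\vartheta)\le C\Bigl(\delta_0+R\zeta+\frac1{\vartheta\zeta}+\vartheta N^{-\gamma}\Bigr).
\]
Choose $\zeta=\delta_0/R$ and $\vartheta=R/\delta_0^2$. If
$R\ge\delta_0^3N^\gamma$, the claim holds. Otherwise
$m(\vartheta)\le4C\delta_0$, and for small $\delta_0$ Lemma \ref{lem:kato}
gives $Q\le CR/\delta_0^2$.
\end{proof}

It remains to continue the V-cycle to complex $\zeta$. The operator $-A_\zeta$
need not generate a semigroup, but the numerical dissipation of the scheme
keeps $\nu$ smoothing steps stable for $|\zeta|\le c\nu^{-\gamma}$.

\begin{lemma}\label{lem:complex}
Let $N=2^J$, $\nu_l=\nu$ and $L:=N/\nu\ge2$. The result $u^k(\zeta)$ of $k$
V-cycles for $A_\zeta$ with zero initial guess is holomorphic for
$|\zeta|<c\nu^{-\gamma}$, and satisfies there
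$\norm{u^k(\zeta)}\le L^{Ck}\,T\norm f$.
\end{lemma}
\begin{proof}
\emph{One level.} In this step $\tau$ is the step size of an arbitrary level.
The rational functions used above have finitely many poles, all in $\Re z<0$.
By partial fractions, their values at $\tau A_\zeta$ are holomorphic and
bounded by $C$ for $|\zeta|\le c$. For these functions \eqref{factor} remains
valid with the unperturbed $\Lambda=\Lambda_\tau$, since
$(I+\tau A)(I+\tau A_\zeta)^{-1}$ is bounded. Therefore \eqref{Dbound},
\eqref{Gpow}, \eqref{orth}, \eqref{Pbound} and Lemma \ref{lem:galerkin}, whose
proofs apply only such rational functions to $A$, hold for $A_\zeta$.

Applying \eqref{factor} to $r-1$ gives $r(\tau A_\zeta)=r_\tau+\Lambda W(\zeta)$,
where $W$ is holomorphic and bounded and $W(0)=0$. Thus
$\norm{W(\zeta)}\le C|\zeta|$. Let $j\in\{0,q\}$ and $1\le n\le2\nu$. We use
Lemma \ref{lem:stab}, $\binom ni\le n^i/i!$ and $(j+i)^{j+i}\le C^{i+1}i!$ to
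obtain
\[
  \norm{\Lambda^jr(\tau A_\zeta)^n}
  \le\sum_{i=0}^n\binom ni(C|\zeta|)^i\norm{\Lambda^{j+i}r_\tau^{n-i}}
  \le Cn^{-j/(2q)}\sum_{i\ge0}(C|\zeta|n^\gamma)^i\le Cn^{-j/(2q)},
\]
provided $|\zeta|<c\nu^{-\gamma}$. From now on the operators of the method are
formed with $A_\zeta$. By \eqref{binom}, \eqref{Pbound} and \eqref{orth}, for
$0\le i\le2\nu$,
\begin{equation}\label{cbounds}
  \norm{S^i}\le C,\qquad\norm{(I-P)S^\nu}\le\frac C{\sqrt\nu},\qquad
  \norm{S^iA_\zeta D^{-1}g}\le\frac{C\norm g}{\sqrt{i+1}},
\end{equation}
where $g$ is orthogonal to $\IP^{p-1}$ on each step. If the level has at most
$\omega\nu/2$ steps, then $G^n=0$ for $n\ge\omega\nu/2$, and the binomial tail
bound gives $\norm{S^\nu}\le Ce^{-c\nu}$.

\emph{All levels.} We claim that for nonnegative numbers $x_l$ and $y$,
\begin{equation}\label{rec}
  x_0\le y,\quad x_l\le C\norm{S_l^\nu}^2x_{l-1}+y\ \ (l\ge1)
  \qquad\Longrightarrow\qquad \max_lx_l\le L^Cy.
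\end{equation}
On the levels with at most $\omega\nu/2$ steps, either the factor
$C\norm{S_l^\nu}^2$ is at most $\frac12$, or $\nu$ and the number of these
levels are bounded. So $x_l\le Cy$ there. At most $C\ln L$ levels remain, each
with a bounded factor. This proves \eqref{rec}.

Let $B_l$ map the right hand side of \eqref{system} on level $l$ to the result
of one V-cycle with zero initial guess. Then $B_0=I$ and
\begin{equation}\label{Brec}
  B_l=\omega\sum_{i=0}^{2\nu-1}S_l^i+S_l^\nu B_{l-1}\cR_lS_l^\nu,\qquad
  E_l=I-B_l(I-G_l).
\end{equation}
These operators are holomorphic in $\zeta$, and \eqref{rec} gives
$\norm{B_l}\le\nu L^C$. Inserting this and \eqref{cbounds} in \eqref{Brec}, we
get
\[
  \norm{B_lA_\zeta D_l^{-1}g}\le\sqrt\nu\,L^C\norm g
\]
for $g$ orthogonal to $\IP^{p-1}$ on each step of level $l$. By \eqref{Brec}
and Lemma \ref{lem:galerkin},
\[
  E_l=S_l^\nu E_{l-1}P_lS_l^\nu
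  +S_l^\nu\bigl(I-B_{l-1}A_\zeta D_{l-1}^{-1}\bigr)(I-P_l)S_l^\nu.
\]
In the last term the factors $\sqrt\nu$ and $1/\sqrt\nu$ cancel, so its norm is
at most $L^C$. Thus $\norm{E_J}\le L^C$ by \eqref{rec}. The lemma follows from
$u^k=\sum_{i<k}E_J^iB_JD_J^{-1}f$ and $\nu\tau_J\le T$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N=2^J\ge2\nu$, and let $\delta_0$ be as in Lemma \ref{lem:cont}. If
$\rho_k(\nu,N)\le\delta_0$, then
\[
  k\,\nu^\gamma\ln(N/\nu)\ge c\min\{Q,N^\gamma\}.
\]
\end{theorem}
\begin{proof}
For real $\zeta$, the method for $A_\zeta$ with step $\tau$ is, after
rescaling time, the method for $A$ with step $(1+\zeta)\tau$. The quotient in
the definition of $\rho_k$ does not change under this rescaling. By Lemma
\ref{lem:complex}, the function $F(\zeta):=u^k(\zeta)(T)$ therefore satisfies
the assumptions of Lemma \ref{lem:cont} with $\alpha=c\nu^{-\gamma}$ and
$\ell=Ck\ln(N/\nu)$.
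\end{proof}

Combining the upper and lower bounds gives our main result. Below, $N$ runs
through the powers of two.

\begin{theorem}\label{thm:main}
Let $-A$ generate a $C_0$-semigroup bounded by $M$ on a complex Banach space,
and let $p\ge0$ and $\omega\in(0,1)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The semigroup is bounded analytic.
\item[(ii)] For some $\nu$, the numbers $\sup_N\rho_k(\nu,N)$ tend to zero
  geometrically as $k\to\infty$.
\item[(iii)] For some $\nu$ and some $k$, we have
  $\sup_N\rho_k(\nu,N)\le\delta_0$.
\end{enumerate}
If they hold, then for $k\ge1$ and $0<\delta\le\delta_0$ the least number
$\nu_*$ with $\sup_N\rho_k(\nu_*,N)\le\delta$ satisfies
\[
  c'\,Q^{\frac{2p+2}{2p+1}}\le\nu_*\le C'\,Q^{\frac{2p+2}{2p+1}},
\]
where $c',C'>0$ depend only on $p$, $\omega$, $M$, $k$ and $\delta$. If they
fail and $N\ge2\nu$, then $\rho_k(\nu,N)\le\delta_0$ requires
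$k\ge c\,(N/\nu)^\gamma/\ln(N/\nu)$.
\end{theorem}
\begin{proof}
Corollary \ref{cor:upper} shows that (i) implies (ii), and gives the upper
bound for $\nu_*$. Clearly (ii) implies (iii). Assume (iii). With the constant
$c$ of Theorem \ref{thm:lower}, choose $L_0\ge2$ so large that
$k\ln(2L_0)<cL_0^\gamma$, and a power of two $N$ with $L_0\le N/\nu<2L_0$.
Then $k\nu^\gamma\ln(N/\nu)<cN^\gamma$. Theorem \ref{thm:lower} thus forces
$cQ\le k\nu^\gamma\ln(2L_0)$. This proves (i) and the lower bound for $\nu_*$.
The last statement is Theorem \ref{thm:lower} with $Q=\infty$.
\end{proof}

\begin{remark}
The obstruction is not special to the V-cycle. Consider a linear method that
maps $\tau f$ to an approximation of $K_\tau f$ by $d$ consecutive operations
depending on $\tau$ and $A$ only through $\tau A$. Suppose that, with
$A_\zeta$ in place of $A$, each operation is holomorphic and has norm at most
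$N^C$ for $|\zeta|<c$. If $N\ge2$ and the method reaches the accuracy
$\delta_0$ for all $\tau$, Lemma \ref{lem:cont} gives
$d\ln N\ge c\min\{Q,N^\gamma\}$. For such methods, a depth $d$ polylogarithmic
in $N$ is possible only for bounded analytic semigroups.
\end{remark}

\section{Examples}\label{sec:ex}

If $A$ is self-adjoint and nonnegative in a Hilbert space, then $M=Q=1$. One
value of $\nu$, depending only on $p$ and $\omega$, thus serves for the model
problem of \cite{GN1} and for all symmetric finite element discretizations of
the heat equation. For the heat equation in $X=C_0(\mathbb R^d)$, the Gaussian
kernel shows that $Q$ is finite, and we obtain convergence in the space-time
maximum norm.

Let $A=e^{i\theta}B$, where $B\ne0$ is self-adjoint and nonnegative and
$|\theta|<\pi/2$. Then $M=1$ and $Q=\max\{1,1/(e\cos\theta)\}$. As the equation
approaches a Schr\"odinger equation, $\nu_*$ grows like $(\cos\theta)^{-2}$ for
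backward Euler, like $(\cos\theta)^{-4/3}$ for $p=1$ and like
$(\cos\theta)^{-6/5}$ for $p=2$. For a nontrivial unitary group, such as that
of the wave equation, $Q=\infty$.

Theorem \ref{thm:upper} also applies when the damping is effective only on
short time scales. Suppose that $A$ is a bounded operator on a Hilbert space,
with numerical range in the parabola
\begin{equation}\label{parabola}
  \Re z\ge t_*(\Im z)^2,\qquad t_*>0.
\end{equation}
Conforming Galerkin discretizations of $-\epsilon\Delta+\beta\cdot\nabla$ with
$\operatorname{div}\beta=0$ and Dirichlet conditions satisfy this with
$t_*=\epsilon/\norm\beta_\infty^2$. The first order upwind discretization of
$\beta\partial_x$, with constant $\beta>0$ and mesh width $\Delta x$,
satisfies it with $t_*=\Delta x/(2\beta)$. In the latter case the condition on
$\tau$ below is a bound on the CFL number.

\begin{corollary}
Assume \eqref{parabola}, $p\ge1$ and $\tau\le\kappa t_*$, and let $N$ be a
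power of two. Take $J=\lfloor\frac p{2p+1}\log_2N\rfloor$ and
$\nu_l=\lceil C_2(\tau_l/\tau)^{(p+1)/p}\rceil$ with $C_2$ sufficiently large,
and solve level $0$ by time stepping. Then
$\hn{E_Je}_\tau\le\frac12\hn e_\tau$. One cycle uses $O(N^{1+1/(2p+1)})$ block
solves, arranged in $O(N^{(p+1)/(2p+1)})$ parallel stages. The number $C_2$ and
the implied constants depend only on $p$, $\omega$ and $\kappa$.
\end{corollary}
\begin{proof}
Here $M=1$, and constants may depend on $\kappa$. For entire $F$, the norm
$\norm{F(A)}$ is at most $1+\sqrt2$ times the supremum of $|F|$ on the
numerical range \cite{CP}. Hence
$\norm{A^qe^{-tA}}\le C(t^{-q}+(tt_*)^{-q/2})$. With $m_l:=\tau_l/\tau$ and
$t=s\tau_l$, $s\ge1$, this gives
$\norm{\Lambda_l^qe^{-tA}}\le C(m_l/s)^{q/2}$. Since $q\ge2$, the number
$\mu_l:=Cm_l^{q/(q-1)}$ is admissible for $\tau_l$ if $C$ is large, and Theorem
\ref{thm:upper} applies. The smoothers use $\sum_l2\nu_lN/m_l=O(Nm_0^{1/p})$
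solves in $\sum_l2\nu_l=O(m_0^{(p+1)/p})$ stages, and level $0$ has $N/m_0$
steps. Finally, $m_0=2^J$ is within a factor two of $N^{p/(2p+1)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For linear autonomous problems with a bounded semigroup, a fixed amount of
smoothing can make the DG time multigrid V-cycle converge uniformly exactly
when the semigroup is bounded analytic. The amount has the order
$Q^{(2p+2)/(2p+1)}$, so a higher degree lowers the exponent with which the
smoothing cost grows in the hyperbolic limit. We have not determined the
smallest sufficient $\nu$ for the heat equation, nor the dependence of the
constants on $p$. The analysis also leaves aside inexact block solves,
coarsening in space and time dependent operators.

\end{document}
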